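\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ptr}{P_{\text{train}}}
\newcommand{\Pte}{P_{\text{test}}}
\newcommand{\Pg}{P_{\text{gen}_v}}

\title{The Parametric Form of Robust Covariate Shift Prediction\\ by Direct Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust covariate shift classifiers minimize their testing loss against an adversary who must respect training statistics. The main theorem of Liu and Ziebart (2017) says that, under logloss, the resulting classifier is a softmax of features scaled by density ratios. The usual proofs solve a maximum entropy problem or its likelihood dual. We give a short proof that solves neither: one separating hyperplane turns any predictor into a softmax that is strictly better, unless the two coincide. The proof uses no minimax theorem, entropy, differentiation or compactness. It covers arbitrary input spaces and any convex slack in the constraints, under a condition that we show is necessary for the conclusion. We also treat the degenerate case and recover the multiview classifier.
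\end{abstract}

\section{Introduction}

A classifier is often trained on one distribution of inputs and used on another. When the distribution of the label given the input stays the same, this is called {\bf covariate shift}. The standard remedy weights each training example by a density ratio \citep{shimodaira}, at the price of high variance when the ratios are large.

Robust methods instead guard against the worst labeling that agrees with the training statistics \citep{liu14}. \citet{liu17} let each group of features, or \emph{view}, generalize to its own input distribution. Their Theorem 1 gives the parametric form of the resulting logloss classifier. We take this as their main theorem, since the robust bias-aware, importance weighted and multiview classifiers are all instances of it. Its proof exchanges the two players, applies strong duality to a maximum entropy problem, and differentiates a Lagrangian that has a multiplier for every input.

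In this paper, we prove the theorem by comparing predictors directly. First, we fix a predictor, so that the adversary's problem is linear, and obtain a parameter vector from a separating hyperplane. Second, we evaluate the hyperplane inequality at the label that the predictor underrates most relative to the corresponding softmax. These two steps are the whole proof (Supplement \ref{pf:main}). The remaining results are complements, and that proof does not depend on them.

\section{Background}

\subsection{Covariate Shift}

Inputs $x$ lie in a measurable space and labels $y$ in a finite set $\Y$. Training and testing inputs have densities $\Ptr$ and $\Pte$, and share a conditional label distribution $P^\circ(y|x)$. Each of finitely many views $v$ has a feature vector $\phi_v(x_v,y)$, which reads a subset $x_v$ of the input variables, and a generalization density $\Pg$. As the ratios below require, $\Pg$ vanishes wherever $\Ptr$ or $\Pte$ does. From $m$ independent training examples $(x^i,y^i)$ one computes
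\[
\tilde\phi_v=\frac1m\sum_{i=1}^m w_v(x^i)\,\phi_v(x^i_v,y^i),
\qquad w_v=\frac{\Pg}{\Ptr}.
\]
An unmarked $\E$, and the phrase ``almost surely,'' refer to $X\sim\Pte$. We identify predictors that agree almost surely.

\subsection{Derivation Via Maximum Entropy}

\citet{topsoe} and \citet{grunwald} showed that minimax logloss prediction is dual to entropy maximization. The derivations of \citet{liu14,liu17} and \citet{farnia} build on this duality.

The shortest earlier argument that we know is a verification. If some softmax matches the required moments, nonnegativity of relative entropy shows that it is optimal \citep{csiszar,grunwald}. \citet{strimmer} and \citet{dymetman} give concise recent accounts for entropy maximization. Unfortunately, the verification applies only once a matching parameter has been found. Finding it takes a growth estimate for the dual objective, a compactness argument, and differentiation of the log-partition function. Slack in the constraints adds a nonsmooth optimality condition. Our proof replaces all of these steps by one separation, because it never needs the softmax to match any moments.

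\subsection{Minimax Risk Classification}

The work closest to ours in method concerns minimax risk classifiers. The idea of dualizing the adversary's linear problem for a fixed predictor appears in \citet{mazuelas20} and, through Fenchel duality for signed measures, in \citet{mazuelas23}. On finite spaces, \citet{mazuelas22} use Lagrangian duality and a minimax theorem to certify optimal predictors by a pointwise bound on their loss. Under covariate shift, \citet{segovia} show that a solution of the dual problem, when there is one, yields an optimal weighted softmax.

Our separation step is a finite-dimensional form of the same idea, and it follows the textbook construction of Lagrange multipliers. Our last step is the observation behind the optimality of normalized maximum likelihood \citep{shtarkov}: a probability vector cannot lie below a different one in every coordinate. The simplification comes from joining these two steps directly, with no dual problem to solve in between.

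\section{Adversarial Covariate Shift by Direct Comparison}

We first set up the game and state the main result. We then turn to its degenerate and special cases.

\subsection{Game and Feature Formulation}

Stack the scaled features into one vector,
\[
\psi(x,y)=\Big(\frac{\Pg(x)}{\Pte(x)}\,\phi_v(x_v,y)\Big)_v\in\R^n .
\]
We assume $\E\|\psi(X,y)\|<\infty$ for each $y$, which says only that the feature expectations in the constraints exist. Let $\Delta$ be the set of measurable conditional label distributions. For $Q,P\in\Delta$, with $0\log0=0$, put
\[
\mu(Q)=\E\sum_yQ(y|X)\,\psi(X,y),\qquad
L(Q,P)=-\E\sum_yQ(y|X)\log P(y|X)\in[0,\infty].
\]
Both are affine in $Q$. Block $v$ of $\mu(Q)$ is the mean of $\phi_v$ under $\Pg(x)Q(y|x)$.

\begin{definition}\label{def:game}
Let $B\subseteq\R^n$ be convex, and suppose that the feasible set $\Xi=\{Q\in\Delta:\mu(Q)\in B\}$ is nonempty. A {\bf generalized robust covariate shift classifier} for logloss is a minimizer over $P\in\Delta$ of
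\[
W(P)=\sup_{Q\in\Xi}L(Q,P).
\]
\end{definition}

The game of \citet{liu17} has $B=\{\tilde\phi\}$, and their version with slack takes $B$ to be a ball around $\tilde\phi$.\footnote{Their Definition 1 writes $\tilde P_{\text{gen}_v}$ on the adversary's side of the constraint, while their proof and formula use the density $\Pg$. We follow the proof and formula. Theorems \ref{th:main} and \ref{th:all} use nothing about $\psi$ except integrability.}

\subsection{The Logloss Classifier}

The claimed parametric form is
\begin{equation}\label{eq:form}
P_\theta(y|x)=\frac{e^{\theta\cdot\psi(x,y)}}{Z_\theta(x)}
\;\propto\;\exp\Big(\sum_v\frac{\Pg(x)}{\Pte(x)}\,\theta_v\cdot\phi_v(x_v,y)\Big),
\end{equation}
where $Z_\theta(x)$ normalizes over $y$. Taking logarithms gives, with every term finite,
\begin{equation}\label{eq:affine}
L(Q,P_\theta)=\E\log Z_\theta(X)-\theta\cdot\mu(Q).
\end{equation}

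Since $P_\theta$ is positive, we must set aside constraints that force a label to have probability zero. Call a measurable family of nonempty sets $S(x)\subseteq\Y$ a \emph{carrier} if each $Q\in\Xi$ has $Q(S(X)|X)=1$ almost surely. The constraints \emph{exclude no label} if every carrier equals $\Y$ almost surely. This holds if some feasible $Q$ is positive. It therefore holds if some $\mu(Q)$ is interior to $B$, since such a $Q$ can be mixed with the uniform distribution. The condition is left implicit by \citet{liu17}. Theorem \ref{th:all} shows that their conclusion fails whenever the condition does, so assuming it loses nothing.

\begin{theorem}\label{th:main}
Suppose the constraints exclude no label. For every $P\in\Delta$ with $W(P)<\infty$ there is a $\theta\in\R^n$ such that
\begin{equation}\label{eq:compare}
W(P_\theta)+\E\log\max_y\frac{P_\theta(y|X)}{P(y|X)}\;\le\;W(P).
\end{equation}
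The second term is positive unless $P=P_\theta$. In particular, every generalized robust covariate shift classifier for logloss has the form \eqref{eq:form}.
\end{theorem}

The proof is in Supplement \ref{pf:main}. For finitely many inputs and exact matching, even the separation theorem can be avoided (Supplement \ref{pf:finite}).

\paragraph{Recovering Robust Bias-Aware Prediction:}
With $\Pg=\Ptr$, every score in \eqref{eq:form} is scaled by $\Ptr(x)/\Pte(x)$. This is the classifier of \citet{liu14}.

\paragraph{Recovering Importance Weighting:}
With $\Pg=\Pte$, the form \eqref{eq:form} is logistic regression, and $\tilde\phi$ consists of importance weighted statistics.

\subsection{The Role of Excluded Labels}

Suppose that $\Y=\{0,1\}$, the only feature is $y$, all input densities agree, and every training label is $1$. Under exact matching the adversary must always play $1$. The optimal predictor does the same, which no finite $\theta$ achieves.

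In general, it suffices to delete the excluded labels. Write $P^S_\theta(\cdot|x)$ for $P_\theta(\cdot|x)$ conditioned on $S(x)$.

\begin{theorem}\label{th:all}
The game of Definition \ref{def:game} always has exactly one solution. It equals $P_\theta^S$ for some carrier $S$ and some $\theta\in\R^n$. It has the form \eqref{eq:form} if and only if the constraints exclude no label.
\end{theorem}

Such restricted supports are classical in entropy maximization \citep{csiszar}, and our way of finding $S$ is an instance of facial reduction \citep[see][]{lewis}.

\subsection{The Multiview Classifier}

Let $x_{-v}$ denote the input variables outside view $v$. The multiview classifier takes $\Pg(x)=\Ptr(x_v)\Pte(x_{-v}|x_v)$ for the views in a set $\mathcal V_g$, and $\Pg=\Ptr$ for the remaining views $\mathcal V_o$. Theorems 2 and 3 of \citet{liu17} now follow by substitution.

\begin{theorem}\label{th:view}
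Suppose $B=\{\tilde\phi\}$ and the constraints exclude no label. The multiview classifier is
\[
P_\theta(y|x)\propto\exp\Big(\sum_{v\in\mathcal V_g}\frac{\Ptr(x_v)}{\Pte(x_v)}\,\theta_v\cdot\phi_v(x_v,y)
+\frac{\Ptr(x)}{\Pte(x)}\sum_{v\in\mathcal V_o}\theta_v\cdot\phi_v(x_v,y)\Big).
\]
Its parameter minimizes $W(P_\theta)$, whose gradient in $\theta_v$ is
\begin{equation}\label{eq:grad}
\E_{X\sim\Ptr,\;Y|X\sim P_\theta}\big[w_v(X)\phi_v(X_v,Y)\big]-\tilde\phi_v .
\end{equation}
If $\tilde\phi$ equals its mean $\mu(P^\circ)$, this minimization maximizes the expected testing log-likelihood.
\end{theorem}

\subsection{Bounding the Excess Worst Case Loss}

For completeness, we include the sampling bound of \citet[Theorem 4]{liu17}, with a proof along their lines. For any loss, their Lagrangian has the form $G(\theta)-\theta\cdot\tilde\phi$. Here $G$ is the regularizer plus the testing expectation of the value of the inner game. With accurate densities and an exactly solved inner game, $G$ does not depend on the sample. We read their worst case loss as the population objective $F(\theta)=G(\theta)-\theta\cdot\mu(P^\circ)$.

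\begin{theorem}\label{th:bound}
Suppose $G:\R^n\to\R$ is $M$-strongly convex and each coordinate of each $w_v\phi_v$ takes values in an interval of length one. Let $\hat\theta$ minimize $G(\theta)-\theta\cdot\tilde\phi$ and let $\theta^*$ minimize $F$. With probability at least $1-\delta$,
\[
F(\hat\theta)\le F(\theta^*)+\frac{n\log(2n/\delta)}{4Mm}.
\]
\end{theorem}

The range condition is implicit in their use of Hoeffding's inequality. We make no claim about the variant in which the gradient of $G$ is also estimated from the sample.

\section{Conclusion}

The robust covariate shift classifier is a scaled softmax because every other predictor is beaten by one. A hyperplane supplies the parameter, and a single choice of labels bounds the improvement from below. When the hyperplane is vertical, it identifies labels that the adversary can never use, and the same argument applies once they are removed.

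\appendix
\section{Supplement}

\subsection{Proof for Theorem \ref{th:main}}\label{pf:main}

The only outside fact we use is the separating hyperplane theorem in $\R^d$. If the origin is not in the relative interior of a nonempty convex set, then some linear functional is nonpositive on the set and not identically zero there \citep[Theorems 11.1 and 11.3]{rockafellar}.

\begin{proof}
\emph{Step 1: separate.} Consider the convex set
\[
C=\big\{(\mu(Q)-\mu(R),\,t)\in\R^n\times\R:\;Q\in\Delta,\ R\in\Xi,\ t\le L(Q,P)-W(P)\big\}.
\]
It contains downward vertical rays. It contains no point $(0,t)$ with $t>0$, because $\mu(Q)=\mu(R)$ makes $Q$ feasible. So the origin is not in its relative interior, and some functional $(b,t)\mapsto\theta\cdot b+at$ is nonpositive and not identically zero on $C$. Letting $t\to-\infty$ gives $a\ge0$.

If $a=0$, every $R\in\Xi$ maximizes $\theta\cdot\mu$ over $\Delta$, so the sets $\argmax_y\theta\cdot\psi(x,y)$ form a carrier. By hypothesis they equal $\Y$ almost surely. Then $\theta\cdot\mu$ is constant and the functional vanishes on $C$, a contradiction. We may therefore scale to $a=1$. By \eqref{eq:affine}, $\theta\cdot(\mu(Q)-\mu(R))=L(R,P_\theta)-L(Q,P_\theta)$, so nonpositivity on $C$ reads
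\begin{equation}\label{eq:sep}
L(R,P_\theta)+\big[L(Q,P)-L(Q,P_\theta)\big]\le W(P)
\qquad\text{for all }Q\in\Delta,\ R\in\Xi.
\end{equation}

\emph{Step 2: choose the labels.} Let $Q(\cdot|x)$ put all its mass on the first label that maximizes $P_\theta(y|x)/P(y|x)$. Taking the supremum over $R$ in \eqref{eq:sep} gives \eqref{eq:compare}. Both $P_\theta(\cdot|x)$ and $P(\cdot|x)$ sum to one, so the largest ratio exceeds one unless they are equal. Hence $W(P_\theta)<W(P)$ unless $P=P_\theta$.

A minimizer $P$ has $W(P)\le\log|\Y|<\infty$, by comparison with the uniform predictor, and so equals $P_\theta$.
\end{proof}

\subsection{Finite Input Spaces Without Separation}\label{pf:finite}

Suppose there are finitely many inputs, each of positive testing probability, that $B=\{\tilde\phi\}$, and that no label is excluded. The form \eqref{eq:form} then follows from linear algebra.

\begin{proof}
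Let $P$ minimize $W$. It is positive, since $W(P)<\infty$ and no label is excluded. Call $Q\in\Xi$ a best response if $L(Q,P)=W(P)$.

Suppose some pair $(x,y)$ has $Q(y|x)=0$ for every best response. Lower $P(y|x)$ slightly and raise the other entries of $P(\cdot|x)$. The loss falls at each vertex of the polytope $\Xi$ that was a best response, and stays below $W(P)$ at the finitely many other vertices. This contradicts optimality.

Averaging one best response for each pair thus gives a positive best response $Q$. Extend $\mu$ and $L(\cdot,P)$ linearly to real arrays $d(y|x)$. If $\mu(d)=0$ and $\sum_yd(y|x)=0$ for all $x$, then $Q\pm\eta d$ is feasible for small $\eta>0$, so $L(d,P)=0$. Hence $L(\cdot,P)$ is a linear combination of these constraint functionals. That is, $\log P(y|x)=\theta\cdot\psi(x,y)+\lambda(x)$ for some $\theta$ and $\lambda$.
\end{proof}

\subsection{Proof for Theorem \ref{th:all}}

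\begin{proof}
\emph{Form.} For a carrier $S$, let $\Delta_S\supseteq\Xi$ be the set of members of $\Delta$ almost surely supported on $S$. Choose $S$ to minimize the affine dimension of $\mu(\Delta_S)$. Repeat Supplement \ref{pf:main} with $\Delta_S$, $P_\theta^S$ and $S(x)$ in place of $\Delta$, $P_\theta$ and $\Y$. Identity \eqref{eq:affine} holds on $\Delta_S$, with $Z_\theta(x)$ summed over $S(x)$.

If $a=0$, then $S'(x)=\argmax_{y\in S(x)}\theta\cdot\psi(x,y)$ is a carrier. The function $\theta\cdot\mu$ is constant on $\Delta_{S'}\subseteq\Delta_S$. It is not constant on $\Delta_S$, since the functional does not vanish on $C$. This contradicts minimality of the dimension, so \eqref{eq:sep} holds. In Step 2, if $P_\theta^S(\cdot|x)\le P(\cdot|x)$ on $S(x)$, the two distributions are again equal. Thus every solution is some $P_\theta^S$.

\emph{Existence.} Step 1 used only that $L(\cdot,P)$ is concave and nonnegative, with finite supremum $W(P)$ on $\Xi$. Following \citet{grunwald}, we may support the entropy $H(Q)=L(Q,Q)$ by a hyperplane instead. This gives a $\theta$ with
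\[
L(R,P^S_\theta)+\big[H(Q)-L(Q,P^S_\theta)\big]\le\sup_\Xi H
\qquad\text{for all }Q\in\Delta_S,\ R\in\Xi.
\]
The bracket vanishes at $Q=P_\theta^S$, so $W(P_\theta^S)\le\sup_\Xi H$. Gibbs' inequality $H(Q)\le L(Q,P)$ gives $\sup_\Xi H\le W(P)$ for every $P$. Hence $P_\theta^S$ is a solution.

\emph{Uniqueness.} Let $P$ and $P'$ be solutions. Both are positive on $S$, so $z(x)=\sum_y\sqrt{P(y|x)P'(y|x)}$ lies in $(0,1]$. The predictor $\sqrt{PP'}/z$ has worst case loss at most $W(P)+\E\log z(X)$. Optimality forces $z=1$ almost surely, which means $P=P'$.

\emph{Necessity of the condition.} If a carrier $T$ differs from $\Y$ with positive probability, then for every $\theta$,
\[
W(P_\theta^T)=W(P_\theta)+\E\log P_\theta(T(X)|X)<W(P_\theta).
\]
So no $P_\theta$ is a solution. Sufficiency is Theorem \ref{th:main}.
\end{proof}

\subsection{Proof for Theorem \ref{th:view}}

\begin{proof}
For $v\in\mathcal V_g$, the factor $\Pte(x_{-v}|x_v)$ cancels from $\Pg(x)/\Pte(x)$, so Theorem \ref{th:main} gives the stated form. By \eqref{eq:affine},
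\[
W(P_\theta)=\E\log Z_\theta(X)-\theta\cdot\tilde\phi
=L(P^\circ,P_\theta)+\theta\cdot\big(\mu(P^\circ)-\tilde\phi\big).
\]
The last expression gives the likelihood statement. Since $\|\nabla_\theta\log Z_\theta(x)\|\le\max_y\|\psi(x,y)\|$, we may differentiate the middle expression under the expectation. The gradient is $\mu(P_\theta)-\tilde\phi$, whose block $v$ is \eqref{eq:grad}.
\end{proof}

\subsection{Proof for Theorem \ref{th:bound}}

\begin{proof}
Put $e=\tilde\phi-\mu(P^\circ)$ and $d=\hat\theta-\theta^*$. Since $\hat\theta$ minimizes the $M$-strongly convex function $F(\theta)-e\cdot\theta$,
\[
F(\hat\theta)-F(\theta^*)\le e\cdot d-\frac M2\|d\|^2\le\frac{\|e\|^2}{2M}.
\]
Each $e_j$ is a centered average of $m$ independent variables with range of length one, so $\Pr(|e_j|>s)\le2\exp(-2ms^2)$ \citep{hoeffding}. A union bound over the $n$ coordinates gives $\|e\|^2\le n\log(2n/\delta)/(2m)$ with probability at least $1-\delta$.
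\end{proof}

\end{document}
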